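# Covert Real-Time Communication over Thermal-Loss Bosonic Channels: The $\log^2 n$ Latency Threshold When Arrival Times Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short the decoding delay of covert communication can be. Every source symbol must be delivered within $L$ channel uses of its arrival, while a warden examines all $n$ uses. The channel is a thermal-loss bosonic channel with vacuum innocent input, an unlimited secret key, and no feedback. Covertness is a fixed relative-entropy budget on the warden's lost-light state, averaged over the key and the traffic. Suppose first that the terminals keep no entanglement and the traffic law may be chosen. Then the whole stream can be delivered reliably at the full covert capacity if and only if $L/\log^2 n\to\infty$, and at a positive fraction of it if and only if $L=\Omega(\log^2 n)$. The converse holds for every traffic law and every quantum receiver. Unlimited entanglement lowers the second threshold to order $\log^2 n/\log\log\log n$ and no further. For memoryless arrivals, a vanishing fraction of packet errors, and no entanglement, we find the entire transition. The best fraction of capacity is $\sqrt{x/\Phi(x)}$, where $x$ is an explicit multiple of $\log^2 n/L$ and $\Phi$ is the value of a convex autocorrelation problem for the pulse shape.

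**Index Terms.** Bosonic channels, covert communication, decoding delay, real-time coding, sparse mixtures.

## I. Introduction

A sender who must stay hidden from a warden can typically deliver only about $\sqrt n$ nats in $n$ channel uses [1]–[3]. On the thermal-loss bosonic channel the constant in this law, the covert capacity, is known [4], [5]. The standard codes spread a faint signal over the entire horizon and decode nothing until it ends. We ask how much of that waiting is necessary. Data reach Alice over time, Bob must output each symbol within $L$ uses of its arrival, and Willie examines all $n$ uses. How small can $L$ be before capacity is lost?

Qian and Qian [6] studied local deadlines on this channel. They encode a message in a pattern of active blocks and require a decision at the end of each block. For a symmetric architecture with Gaussian modulation and a fixed Gaussian receiver, they prove that the best payload is $\Theta(\sqrt n/\log n)$, attained with blocks of length $\Theta(\sqrt n\log n)$. They leave open converses beyond that architecture, general quantum receivers, and sparse activity. The inner codes of Zhang, Bakshi, and Jaggi [7] have the same length, which is the time a uniformly spread covert signal needs to carry $\log n$ nats.

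Shorter delays require bursts. In [6] every activity pattern must be covert separately, so Willie is in effect told where the bursts are. We use the usual criterion [3], [5], which averages over the key and the data. Suppose each of $n/L$ slots carries, with small probability $p$, a noise-like pulse of $\mu$ photons. Willie's relative entropy is then about $\frac{n}{2L}p^2(e^z-1)$, with $z$ proportional to $\mu^2/L$. For small $z$ this depends only on the total energy, so concentrating the energy in bursts costs nothing. For large $z$ the cost is exponential. Reliability calls for $\mu$ of order $\log n$, which suggests a threshold at $L\asymp\log^2 n$. Most of our work is to show that no code avoids it.

There are three main results.

1. Theorem 1 concerns codes that keep no entanglement and recover the whole stream with probability tending to one. With the traffic law optimized, full capacity is attainable exactly when $L/\log^2 n\to\infty$. A payload of order $\sqrt n$ is attainable exactly when $L=\Omega(\log^2 n)$.
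2. Theorem 2 allows unlimited entanglement under the same reliability criterion. The threshold for a payload of order $\sqrt n$ becomes $\Theta(\log^2 n/\log\log\log n)$.
3. Theorem 3 concerns memoryless arrivals, a vanishing fraction of packet errors, and no entanglement. If an explicit multiple of $\log^2 n/L$ tends to $x$, the best fraction of capacity is $\sqrt{x/\Phi(x)}$, where
$$
\Phi(x)=\inf_f\int_{-1}^{1}\big(e^{x\Gamma_f(s)}-1\big)\,ds,\qquad \Gamma_f(s)=\int f(u)f(u+s)\,du, \tag{1}
$$
and $f$ ranges over bounded probability densities on $[0,1]$. The optimum is attained when all information lies in the activity pattern.

The closest work on hidden timing places one codeword in one of many slots [8], [9]. Our upper bound on Willie's divergence is the second-moment calculation used there and in sparse-mixture detection [10]. Delay-intolerant covert communication [11] limits the length of a single codeword, and covert quickest detection [12] concerns sensing. The energy needed to announce an arrival time is familiar from asynchronous capacity per unit cost [13].

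The converses rest on three tools. The first is a sharp lower bound on the covertness cost of bursts of arbitrary quantum light. The second bounds how well any two low-energy inputs can be distinguished after loss. Its proof continues the loss parameter into the complex plane, an idea used in lossy population recovery [14]. The third is a counting argument showing that a reliable real-time code can convey a large payload only by spending a comparable energy in bursts.

All results assume an unlimited key, no feedback, and a warden who sees only the lost light. They do not contradict [6], where covertness is required of each pattern. Section II gives the model, and Sections III and IV analyze Willie and Bob. Section V proves the thresholds, Section VI proves the exact law, and Section VII concludes. Two proofs are deferred to the appendices.

## II. Operational Model

### A. Thermal-loss channel

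Alice's mode meets a thermal mode of mean photon number $\bar n>0$ on a beam splitter of transmissivity $\eta\in(0,1)$. Bob receives one output, through the channel $\mathcal N$, and Willie receives the other. The innocent input is the vacuum. It produces thermal states $\tau_B$ and $\tau_W$ with means $N_B=(1-\eta)\bar n$ and $N_W=\eta\bar n$. We omit tensor powers and identity maps, and logarithms are natural.

Fix $\delta>0$ and put
$$
\kappa=\eta\log\Big(1+\frac1{N_B}\Big),\quad c_W=\frac{(1-\eta)^2}{2N_W(N_W+1)},\quad \mathcal E_n^*=\sqrt{\frac{\delta n}{c_W}},\quad C_n=\kappa\,\mathcal E_n^* .
$$
Without deadlines or entanglement, the best covert payload is $(1+o(1))C_n$ [5]. Limits are taken as $n\to\infty$. Unnamed constants $c,C$ are positive and depend only on $\eta,\bar n,\delta$.

We use three standard facts. First, a thermal state of mean $N$ displaced by $\alpha$ has a photon count $Y$ with
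$$
\mathbb E(1-s)^Y=\frac1{1+Ns}\exp\Big(-\frac{s|\alpha|^2}{1+Ns}\Big),\qquad 0\le s\le1. \tag{2}
$$
Second, $\mathcal N$ is the pure-loss channel $\mathcal L_{\eta'}$ of transmissivity $\eta'=\eta/(1+N_B)$, followed by a quantum-limited amplifier [15]. Third, if a measurement outcome has probabilities $P$ and $Q$ under $\rho$ and $\sigma$, then data processing gives
$$
D(\rho\|\sigma)\ge P\log(1/Q)-\log2. \tag{3}
$$

### B. Real-time codes

Alice and Bob share a secret key $S$. The *traffic* is a sequence $U^n$ over a countable alphabet, with an arbitrary joint law with $S$. Each terminal has a quantum memory. Given $S$, the initial joint state of the memories does not depend on the traffic.

At time $t$, Alice applies to her memory a channel that depends on $(S,U^t)$ and emits one mode. Bob applies an instrument, depending on $S$, to his memory and the received mode. The code has *deadline* $L=L_n$ if Bob releases an estimate $\widehat U_t$ by time $\min\{t+L-1,n\}$. He keeps classical copies of his estimates. A code with deadline $L$ also meets every longer deadline.

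Every code is required to be covert:
$$
D(\rho_W\|\tau_W)\le\delta, \tag{4}
$$
where $\rho_W$ is Willie's $n$-mode state averaged over $S$ and $U^n$.

A code is *unassisted* if at all times the two memories are in a separable state, conditionally on the key, the traffic, and Bob's estimates so far. This covers every code in which Alice has classical memory, whatever single-mode states she sends and however Bob stores and measures them. It covers every code in which Bob has classical memory. When $N_B\ge\eta$ the channel breaks entanglement [16], and it covers every code with a separable initial state.

### C. Reliability and payload

A sequence of codes is *reliable with payload* $\log M_n$ if
$$
\Pr[\widehat U^n\ne U^n]\to0,\qquad \Pr\big[P(U^n|S)>1/M_n\big]\to0. \tag{5}
$$
The second condition holds, for example, when the traffic is uniform on $M_n$ sequences given the key. The *efficiency* is $r_n=\log M_n/C_n$. The traffic law is part of the design, so a converse must hold for all traffic laws.

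## III. The Covertness Cost of Bursts

### A. Willie's photon counts

Divide the time axis into cells of $B$ modes. If Willie counts $Y$ photons in a cell, his *normalized count* is $(Y-BN_W)/\sqrt{BN_W(N_W+1)}$. Let $Z$ be the vector of normalized counts under vacuum input. Its coordinates are independent standardized sums of $B$ geometric variables. Their cumulant generating function therefore satisfies
$$
\Lambda(0)=\Lambda'(0)=0,\qquad \Lambda''(t)=1+O(t/\sqrt B)\quad\text{for }0\le t\le c\sqrt B. \tag{6}
$$
The *profile* of an input state is the vector of its mean photon numbers in the cells, multiplied by $\sqrt{2c_W/B}$.

**Lemma 1 (Additive form of the counts).** *Under any input state, the normalized counts are distributed as $Z+X$, where $X\ge0$ is independent of $Z$ and $\mathbb EX$ is the profile. The mean total photon number $\mathcal E$ of a covert code satisfies*
$$
\mathcal E\le(1+o(1))\,\mathcal E_n^*. \tag{7}
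$$

*Proof.* A bounded operator is determined by its coherent-state expectations. By (2), the adjoint of Willie's channel therefore maps $(1-s)^{\hat n}$ to
$$
\frac{1}{1+N_Ws}\Big(1-\frac{(1-\eta)s}{1+N_Ws}\Big)^{\hat n}.
$$
The first factor is the generating function of the vacuum-input count. The base of the second factor is the generating function of a variable that equals $0$ with probability $1-(1-\eta)/(1+N_W)$, and otherwise equals one plus a geometric variable of mean $N_W$. This variable has mean $1-\eta$. Taking products over modes shows that each input photon adds an independent copy of it to the vacuum-input count. This proves the first claim.

The bound (7) is known [4]. It also follows from the Donsker–Varadhan inequality
$$
D(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^{\phi}. \tag{8}
$$
With one cell of length $n$ and $\phi(u)=\sqrt{2\delta}\,u$, this gives $\delta\ge2\mathcal E\sqrt{\delta c_W/n}-\delta-o(1)$. ∎

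### B. Cost of Gaussian pulses

**Lemma 2 (Second-moment bound).** *Suppose that with probability $w_i$ the input is a product of thermal states with means $E^{(i)}_t<(2c_W)^{-1/2}$, and that otherwise it is the vacuum. If $w=\sum_iw_i<1$, Willie's relative entropy is at most*
$$
\frac1{2(1-w)}\sum_{i,j}w_iw_j\Big[\prod_t\big(1-2c_WE^{(i)}_tE^{(j)}_t\big)^{-1}-1\Big].
$$

*Proof.* All the states are diagonal in the Fock basis, and the likelihood ratio is $1+h$ with $h\ge-w$. Taylor's theorem gives $(1+h)\log(1+h)-h\le h^2/(2(1-w))$. Summing a geometric series shows that the single-mode likelihood ratios for inputs of means $E$ and $E'$ have inner product $(1-2c_WEE')^{-1}$ under $\tau_W$. Expanding $\mathbb Eh^2$ finishes the proof. ∎

### C. A matching bound for arbitrary inputs

Extend the input by vacuum outside $[1,n]$. Fix $d$, and let $\log n\le B\le n^{o(1)}$. A *frame* is a run of $d$ consecutive cells that meets $[1,n]$. There are $N=(1+o(1))n/B$ frames. Let $\bar\rho$ be the average of their input states.

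**Lemma 3 (Burst penalty).** *Suppose a covert code has $\bar\rho=\pi_0\rho_0+\sum_{i\ge1}\pi_i\rho_i$, a mixture of a fixed number of states. For $i\ge1$, suppose the profile of $\rho_i$ is coordinatewise at least $\gamma_i\theta_i$, where $\gamma_i\ge1$, $\theta_i\in\mathbb R_+^d$, and $\|\theta_i\|^2$ is bounded away from zero and is $o(\log n)$. Put $w_i=\pi_i\gamma_i$, and let $\zeta$ be $\pi_0$ times the profile of $\rho_0$. Then for every fixed $\beta\in(0,1)$,*
$$
\beta\|\zeta\|^2+2\beta\sum_iw_i\langle\zeta,\theta_i\rangle+\sum_{i,j}w_iw_j\big(e^{\beta\langle\theta_i,\theta_j\rangle}-1\big)\le(2\delta+o(1))\frac{dB}{n}. \tag{9}
$$

*Proof.* The frames split into $d$ families of disjoint frames. By data processing, superadditivity against a product law, and convexity, the count law under $\bar\rho$ has divergence at most $d\delta/N$ from the law of $Z$. We bound this divergence below using (8).

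The profile of $\bar\rho$ dominates $\zeta+\sum_iw_i\theta_i$. By (7), both $\|\zeta\|$ and $w=\sum_iw_i$ are at most $n^{-1/2+o(1)}$. Write $\varepsilon$ for any term of size at most $n^{-3/2+o(1)}$. Let $G$ be the double sum in (9), and let $b=\sum_iw_i\langle\zeta,\theta_i\rangle$. Define
$$
\ell_\theta(u)=\frac{e^{\beta\langle\theta,u\rangle}}{\mathbb Ee^{\beta\langle\theta,Z\rangle}},\qquad h=\sum_iw_i(\ell_{\theta_i}-1),\qquad \phi(u)=\log(1+h(u))+\beta\langle\zeta,u\rangle .
$$
By (6), $\Lambda''\le1/\beta$ on the relevant range for large $n$. Hence, for $\theta,\theta'$ among $\zeta$ and the $\theta_i$,
$$
\mathbb E\,\ell_\theta(Z+\theta')=e^{\beta\langle\theta,\theta'\rangle},\qquad \mathbb E\,\ell_\theta(Z)\ell_{\theta'}(Z)\le e^{\beta\langle\theta,\theta'\rangle}. \tag{10}
$$
It follows that
$$
\log\mathbb Ee^{\phi(Z)}\le\tfrac\beta2\|\zeta\|^2+\sum_iw_i\big(e^{\beta\langle\theta_i,\zeta\rangle}-1\big)\le\tfrac\beta2\|\zeta\|^2+\beta b+\varepsilon. \tag{11}
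$$

The function $\log(1+h)$ is the logarithm of a positive combination of exponentials. It is convex and coordinatewise nondecreasing, and so is $\Psi(\theta)=\mathbb E\log(1+h(Z+\theta))$. By (10), $\mathbb Eh(Z)^2\le G\le w^2n^{o(1)}$ and $\mathbb Eh(Z+\theta_i)^2\le w^2n^{o(1)}$. The inequalities
$$
h-\frac{h^2}{2(1-w)}\le\log(1+h)\le h,\qquad \frac1{1+h}\ge1-h
$$
then give
$$
-\tfrac12G-\varepsilon\le\Psi(0)\le0,\qquad \sum_iw_i\Psi(\theta_i)\ge G-\varepsilon,\qquad \langle\nabla\Psi(0),\zeta\rangle\ge\beta b-\varepsilon .
$$

By Lemma 1 and Jensen's inequality in $X$, an input with profile $\theta$ gives $\log(1+h)$ an expectation of at least $\Psi(\theta)$. For $\rho_i$, monotonicity and convexity bound this below by $\Psi(0)+\gamma_i(\Psi(\theta_i)-\Psi(0))$. For $\rho_0$, use the tangent plane of $\Psi$ at zero. Under $\bar\rho$ we obtain
$$
\mathbb E\log(1+h)\ge\Psi(0)+\sum_iw_i\big(\Psi(\theta_i)-\Psi(0)\big)+\langle\nabla\Psi(0),\zeta\rangle\ge\tfrac12G+\beta b-\varepsilon .
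$$
The linear part of $\phi$ has expectation at least $\beta\|\zeta\|^2+\beta b$. Subtracting (11) gives $d\delta/N\ge\frac12G+\beta b+\frac\beta2\|\zeta\|^2-\varepsilon$, which is (9). ∎

## IV. Detection Within One Deadline

### A. Limits for arbitrary receivers

Here $A$ consists of $m$ input modes, and $R$ is a system that Bob already holds.

**Lemma 4 (Information per photon).** *If $\rho_{AR}$ has mean photon number $\mu$ in $A$, then*
$$
D\big(\mathcal N(\rho_{AR})\,\|\,\tau_B\otimes\rho_R\big)\le
\begin{cases}\kappa\mu,&\rho_{AR}\text{ separable},\\ \kappa\mu+2\mu\log(e+em/\mu),&\text{in general}.\end{cases}
$$

*Proof.* For trivial $R$ the divergence equals $\kappa\mu+H(\tau_B)-H(\mathcal N(\rho_A))$. The vacuum minimizes the output entropy of $\mathcal N^{\otimes m}$ [17], so this is at most $\kappa\mu$. Joint convexity gives the separable case. In general the divergence equals $D(\mathcal N(\rho_A)\|\tau_B)$ plus the mutual information between the output and $R$. That information is at most $2H(\rho_A)$. Comparison with the thermal state of the same energy gives $H(\rho_A)\le\mu\log(e+em/\mu)$. ∎

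**Lemma 5 (Low-energy inputs are confusable).** *There is a constant $C_0$, depending only on the channel, with the following property. Let $\rho^0_{AR}$ and $\rho^1_{AR}$ have the same marginal on $R$ and mean photon numbers at most $\mu$. Then the two error probabilities of any test between $\mathcal N(\rho^0)$ and $\mathcal N(\rho^1)$ sum to at least $e^{-C_0(\mu+1)}$.*

The bound does not depend on $m$, and neither input needs to be the vacuum. Appendix A gives the proof.

### B. Packet tests

A *Gaussian pulse* with energies $E_1,\dots,E_L$ is a coherent state whose amplitudes $\alpha_i\sim\mathcal{CN}(0,E_i)$ are independent and supplied by the key. This is the modulation of [6]. Averaged over the key, the pulse is a product of thermal states. Put $\mu=\sum_iE_i$ and fix $\xi\in(0,1/3)$. The *test* of the pulse is the projector onto at least $(1-\xi)\eta\mu$ photons in the output mode $\alpha/\|\alpha\|$.

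**Lemma 6 (Coherent packets).** *Suppose $\max_iE_i$ is sufficiently small in terms of $\xi$. If the pulse is sent, its test fails to fire with probability at most $e^{-c_\xi\mu}$, where $c_\xi>0$. If the input is the vacuum, or any time shift of an independent pulse with the same energies, the test fires with probability at most $e^{-(1-2\xi)\kappa\mu}$.*

*Proof.* In the first case the tested mode is thermal with displacement $\sqrt\eta\,\|\alpha\|$. Put $u=\eta s/(1+N_Bs)$. By (2) and $E_i\le1$,
$$
\mathbb E(1-s)^Y\le\prod_i(1+uE_i)^{-1}\le e^{-u\mu/(1+u)}.
$$
The Chernoff bound is thus $\exp(-\eta\mu(\xi s-O(s^2)))$, and we take $s$ small and fixed.

In the second case, average over the other pulse. The tested mode is then thermal with mean $N'\le N_B+\eta\max_iE_i$. The firing probability is at most $(N'/(1+N'))^{(1-\xi)\eta\mu}$. ∎

An *entangled pulse* consists of the signal halves of $L$ two-mode squeezed vacuum pairs, each of mean photon number $\mu/L$. Bob holds the idlers. Willie sees the same state as for a Gaussian pulse with equal energies.

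**Lemma 7 (Entangled packets).** *Let $\mu\le L/2$ and $k=\lceil\eta'\mu/2\rceil$. There is a projector on the outputs and idlers that fails to fire with probability at most $2e^{-c\mu}$ when the pulse is sent. It fires with probability at most $(2\mu/L)^k$ when the same modes carry the vacuum or an independent entangled pulse.*

*Proof.* Let $\mathsf P=\sum_ib_i^\dagger r_i^\dagger$, where $b_i$ and $r_i$ are the signal and idler annihilation operators. Project onto the closed span of the vectors $\mathsf P^k\psi$ that have finitely many signal photons and at most $2\mu$ idler photons.

In the second case, signal and idler are independent, and each is a product of identical thermal states. The state is maximally mixed on every sector with $j$ signal and $m$ idler photons. Put $d_m=\binom{m+L-1}{m}$. The sector has dimension $d_jd_m$, and the projector has rank at most $d_{j-k}d_{m-k}$ in it. Since $d_{j-k}\le d_j$ and $d_{m-1}/d_m\le m/L$, the firing probability is at most $(2\mu/L)^k$.

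Now suppose the pulse is sent. The test commutes with the idler number $m$, and given $m$ the input is proportional to $\mathsf P^m|0\rangle$. The loss stage replaces $\mathsf P$ by $\sqrt{\eta'}\,\mathsf P+\sqrt{1-\eta'}\,\mathsf P'$, where $\mathsf P'$ pairs the idlers with the environment. If $m'$ photons survive, the state is proportional to $\mathsf P^{m'}\mathsf P'^{\,m-m'}|0\rangle$. On states of fixed signal number, each Kraus operator of the amplifier is a multiple of a monomial in the $b_i^\dagger$, and such monomials commute with $\mathsf P$. So the test fires with certainty if $m\le2\mu$ and $m'\ge k$. Both $m$ and $m'$ are sums of $L$ i.i.d. geometric variables, with total means $\mu$ and $\eta'\mu$. Chernoff bounds finish the proof. ∎

Bob will measure several tests in succession. We use the quantum union bound [18]: for projectors $\Pi_i$ and a state $\rho$,
$$
1-\operatorname{Tr}[\Pi_j\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_j]\le4\sum_{i\le j}\operatorname{Tr}[(1-\Pi_i)\rho]. \tag{12}
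$$

## V. Latency Thresholds for Arbitrary Traffic

**Theorem 1 (The $\log^2 n$ threshold).** *Consider sequences of covert unassisted codes that are reliable in the sense of (5), with arbitrary traffic laws. Every such sequence has $\limsup r_n\le1$. Moreover:*

*(a) Some sequence has $r_n\to1$ if and only if $L/\log^2n\to\infty$.*

*(b) Some sequence has $\liminf r_n>0$ if and only if $\liminf L/\log^2n>0$.*

*(c) If $L=\omega(\log n)$ and $L=o(\log^2n)$, then every sequence has $r_n\le e^{-c\log^2n/L}$ for large $n$, and some sequence has $r_n\ge e^{-C\log^2n/L}$ for large $n$.*

**Theorem 2 (Threshold with unlimited entanglement).** *Consider all sequences of covert codes that are reliable in the sense of (5), including those with pre-shared entanglement. There are constants $c_1,c_2>0$ with the following property. If $L\le c_1\log^2n/\log\log\log n$, every sequence has $r_n\to0$. If $L\ge c_2\log^2n/\log\log\log n$, some sequence has $r_n\to\infty$.*

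### A. Achievability

Shortening the deadline if necessary, we may assume $\omega(\log n)\le L\le\log^3n$. Divide time into $N=\lfloor n/L\rfloor$ slots. At the start of each slot, independently and with probability $p$, a packet arrives that is uniform on $\{1,\dots,J\}$. All other traffic symbols are $0$.

Each slot and each packet value has its own independent Gaussian pulse, with energies $\mu/L$ and $\mu=A\log n$. Alice sends the pulse of the arriving packet and is otherwise silent. At the end of each slot Bob measures the $J$ tests in order. He outputs the first that fires, or $0$ if none does.

Put $z=2c_W\mu^2/L$ and $\chi=(1-z/L)^{-L}-1=e^{(1+o(1))z}-1$. By Lemma 2 and additivity over slots, the code is covert when $Np^2\chi=2\delta(1-p)$. Since $z=o(\log n)$, this choice gives $p=n^{-1/2+o(1)}$ and
$$
Np\mu=(1+o(1))\,\mathcal E_n^*\sqrt{z/\chi}.
$$
With probability tending to one there are $(1+o(1))Np$ packets. A traffic sequence with $K$ packets has probability at most $J^{-K}$. Hence
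$$
r_n\ge(1-o(1))\frac{\log J}{\kappa\mu}\sqrt{z/\chi}. \tag{13}
$$

Take $J=\lceil e^{(1-3\xi)\kappa\mu}\rceil$. By Lemma 6 and (12), the probability of any error is at most $4n(e^{-c_\xi\mu}+2e^{-\xi\kappa\mu})$. This vanishes for a large constant $A=A(\xi)$. If $L/\log^2n\to\infty$, then $z/\chi\to1$, and letting $\xi\to0$ slowly proves achievability in (a). With $\xi$ fixed, (13) proves achievability in (b) and (c).

For Theorem 2, take $L=\lceil c_2\log^2n/\log\log\log n\rceil$. Give each slot and packet value its own entangled pulse, as in position-based coding [19], and let $J=\lceil(L/2\mu)^{k/2}\rceil$. By Lemma 7 and (12), the code is reliable for a large constant $A$. Now $\log J\ge c\mu\log\log n$, so (13) gives $r_n\ge c\,e^{-z}\log\log n$. Since $z\le(2c_WA^2/c_2)\log\log\log n$, this diverges when $c_2$ is large.

**Remark 1 (Maximal-message covertness).** Only the timing needs to be hidden. Let the key select the active slots, and fill them with the symbols of a message followed by dummy symbols. Willie's state is then the same for all messages, and the error bound is uniform in the message. Thus, when $L/\log^2n\to\infty$, full capacity is attained with maximal-message covertness and vanishing maximal error, each packet being decoded at the end of its own slot.

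### B. The payload must travel in bursts

**Proposition 1.** *There is $c_0>0$ with the following property. Consider a reliable sequence of covert codes with $L=\omega(\log n)$ and $L=O(\log^2n)$. Put $y=c_Wc_0^2\log^2n/L$. Let $\iota=1$ for unassisted codes and $\iota=\log\log n$ in general. Then there are numbers $\mathcal E_{\rm b}\ge0$ such that, for large $n$ and every fixed $\beta\in(0,1)$,*
$$
\log M_n\le C\iota\,\big(\mathcal E_{\rm b}+n^{1/4}\log n\big), \tag{14}
$$
$$
\beta\,\mathcal E^2+\frac{e^{\beta y}-1-\beta y}{y}\,\mathcal E_{\rm b}^2\le(1+o(1))(\mathcal E_n^*)^2. \tag{15}
$$

*Proof.* Put $c_0=1/(8C_0)$ and $\mu_*=c_0\log n$.

*Step 1: windows.* Divide time into blocks of length $L$, and let $V_b$ be the traffic of block $b$. Beyond time $n$, pad with constant traffic and vacuum inputs. Window $b$ consists of blocks $b$ and $b+1$, and $\widehat V_b$ is complete when it ends. Windows whose indices have the same parity are disjoint.

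Call $v=(S,V^{b-1})$ the *history* at $b$. Let $q_b$ be the probability, given $v$, that $\widehat V_{b-2},\widehat V_{b-4},\dots$ are all correct. Condition on $v$ and on that event. By causality, the state of the two memories at the start of window $b$ does not depend on later traffic.

Each *continuation* $(V_b,V_{b+1})$ then produces a state $\rho_{AR}$ of the $2L$ input modes and Bob's memory at the start of the window. Its marginal $\rho_R$ depends only on $v$. The state is separable if the code is unassisted. Since there is no feedback, $\widehat V_b$ is the outcome of a measurement $\{O_u\}$ on $\mathcal N(\rho_{AR})$ that does not depend on the continuation.

Let $\mu_b$ be the mean photon number of $\rho_A$, and let $e_b$ be the error probability of this measurement. Both are functions of $(S,V^{b+1})$. Given $(S,U^n)$, all estimates of one parity are correct with probability $\prod(1-e_b)$, the product being over that parity.

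*Step 2: each history has at most one inexpensive value.* Call a continuation *quiet* if $\mu_b<\mu_*$ and $e_b\le n^{-1/4}$. Two quiet continuations with different values of $V_b$ would be distinguished with total error at most $2n^{-1/4}$. Lemma 5 bounds that error below by $e^{-C_0}n^{-1/8}$. So for large $n$, all quiet continuations of $v$ share one value $V_b=u^*(v)$. Define
$$
Q(u|v)=\Big(1-\frac1n\Big)\mathbf 1\{u=u^*(v)\}+\frac1n\operatorname{Tr}\big[O_u(\tau_B\otimes\rho_R)\big].
$$
Omit the first term if $v$ has no quiet continuation, and set $Q=0$ if $q_b=0$.

The product $Q(U^n|S)=\prod_bQ(V_b|S,V^{b-1})$ is a subprobability for each key. By Markov's inequality, $Q(U^n|S)\le nP(U^n|S)$ with probability at least $1-1/n$. Together with (5), this shows that with probability tending to one,
$$
\log M_n\le\log n+\sum_b\log\frac1{Q(V_b|S,V^{b-1})}. \tag{16}
$$

*Step 3: bounding the sum.* With probability tending to one, $(S,U^n)$ has conditional error probability at most $1/2$. For such a pair, all $q_b\ge1/2$, all $e_b\le1/2$, and $\sum_be_b\le2\log2$.

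Quiet windows contribute at most $2$ to the sum in (16). By (3) and Lemma 4, any other window contributes at most $C\iota\max\{\mu_b,\mu_*\}$. Here we use that $\mu\log(e+2eL/\mu)$ increases with $\mu$ and that $L/\mu_*=O(\log n)$. A window that is not quiet and has $\mu_b<\mu_*$ must have $e_b>n^{-1/4}$, so there are at most $2n^{1/4}$ such windows. Therefore, with probability tending to one,
$$
\log M_n\le C\iota\Big(n^{1/4}\log n+\sum_bq_b\mu_b\mathbf 1\{\mu_b\ge\mu_*\}\Big).
$$
Split the last sum by parity, and let $\mathcal E_{\rm b}$ be the larger of the two expectations. Taking expectations proves (14).

*Step 4: covertness.* Apply Lemma 3 with $d=1$ and $B=2L$, aligning the cells with the windows of the chosen parity. Given $(S,U^n)$, the input in window $b$ is a mixture that contains $\rho_A$ with weight $q_b$. Collect the components with $\mu_b\ge\mu_*$ into $\pi_1\rho_1$. (If there are none, (15) follows from (7).) The profile of $\rho_1$ equals $\gamma_1\theta_1$, with $\theta_1=\sqrt y$ and $\gamma_1\ge1$. With $N=(1+o(1))n/(2L)$ frames,
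$$
w_1\theta_1=\frac{\mathcal E_{\rm b}}{N}\sqrt{\frac{c_W}L},\qquad \zeta+w_1\theta_1=\frac{\mathcal E}{N}\sqrt{\frac{c_W}L}.
$$
The left side of (9) is $\beta(\zeta+w_1\theta_1)^2+w_1^2(e^{\beta y}-1-\beta y)$. Substitution gives (15). ∎

### C. Converses for Theorems 1 and 2

The event $\{\widehat U^n=U^n,\ P(U^n|S)\le1/M_n\}$ has probability $1-o(1)$. If all inputs are replaced by vacuum, then $\widehat U^n$ is independent of $U^n$ given $S$, and the event has probability at most $1/M_n$. For an unassisted code, (3) and Lemma 4 give
$$
(1-o(1))\log M_n\le\kappa\,\mathcal E+\log2. \tag{17}
$$
By (7), $\limsup r_n\le1$.

For (a), suppose $r_n\to1$ while $L=O(\log^2n)$ along a subsequence. Lengthen the deadline so that $y$ tends to a positive constant along it. By (7) and (17), $\mathcal E/\mathcal E_n^*\to1$. Letting $n\to\infty$ and then $\beta\to1$ in (15) gives $\mathcal E_{\rm b}=o(\sqrt n)$. Then (14) gives $r_n\to0$, a contradiction.

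If $y\to\infty$ and $y=o(\log n)$, then (14) and (15) with $\beta=1/2$ give
$$
r_n\le C\iota\,e^{-y/5}. \tag{18}
$$
This proves (c). It also proves (b): on a subsequence with $L=o(\log^2n)$, lengthen the deadline to at least $\log^{3/2}n$. For Theorem 2, lengthen the deadline to $\lfloor c_1\log^2n/\log\log\log n\rfloor$. Then (18) tends to zero whenever $c_1<c_Wc_0^2/5$. ∎

## VI. The Exact Law for Memoryless Traffic

Now let packets arrive at arbitrary times. The symbols $U_t$ are i.i.d. and independent of the key. Each is $0$ with probability $1-p$ and otherwise uniform on $\{1,\dots,J\}$. The parameters $p\in(0,1/2]$ and $J\ge1$ may depend on $n$. When $J=1$, the traffic is a pure activity pattern.

In this section the efficiency is $r_n=nH(U_1)/C_n$. A sequence of codes is *packet-reliable* if
$$
\sum_t\Pr[\widehat U_t\ne U_t]=o(np).
$$
Thus misses, wrong packets, and false alarms together amount to a vanishing fraction of the packets. Put
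$$
x_n=\frac{c_W\log^2n}{2\kappa^2L}.
$$

**Theorem 3 (Exact latency–payload law).** *Consider packet-reliable sequences of covert unassisted codes for memoryless traffic, with arbitrary $p$ and $J$.*

*(a) If $x_n\to x\in[0,\infty)$, every sequence satisfies*
$$
\limsup r_n\le\sqrt{x/\Phi(x)},
$$
*where the right side is read as $1$ at $x=0$. Some sequence with $J=1$ and coherent-state inputs has $r_n\to\sqrt{x/\Phi(x)}$.*

*(b) If $x_n\to\infty$ and $x_n=o(\log n)$, the best efficiency is $\exp(-(\tfrac12+o(1))x_n)$.*

The following lemma, proved in Appendix B, describes the curve.

**Lemma 8 (The function $\Phi$).** *The minimization in (1) is convex, and $\Phi$ is continuous on $(0,\infty)$. Moreover,*
$$
\frac{e^{x-1}-1}{x}\le\Phi(x)\le\frac{2(e^x-1-x)}{x},\qquad \Phi(x)=x+\frac\nu2x^2+o(x^2)\quad(x\downarrow0),
$$
*where $\nu$ is the infimum of $\|f*f\|_2^2$ over probability densities on $[0,1]$.*

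Near capacity the best efficiency is therefore $1-\nu x/4+o(x)$. The constant $\nu$ is the $L^2$ autoconvolution constant that arises for generalized Sidon sets. White [20] proves $\nu\ge0.574635$ and numerically evaluates an explicit density at $0.574648$. A flat pulse gives $2/3$. So uniform energy, which is optimal when Willie knows the onset [6, Theorem 1], is suboptimal near capacity when he does not.

### A. Achievability

Fix $\xi\in(0,1/3)$ and a bounded density $f$. Take $J=1$ and
$$
\mu=\frac{\log n}{2\kappa(1-3\xi)},\qquad E_i=\mu\int_{(i-1)/L}^{i/L}f,\qquad z=\frac{2c_W\mu^2}{L}=\frac{x_n}{(1-3\xi)^2}.
$$
Assume for now that $x_n$ is bounded away from zero. Divide time into periods of length $T=L\lceil\log n\rceil$. A time $t$ is *admissible* if $[t,t+L-1]$ lies in one complete period. Each admissible time has an independent Gaussian pulse with energies $E_i$.

Alice sends the pulse of the first arrival in each period, provided that arrival is admissible. Bob measures the test for $t$ at time $t+L-1$ and sets $\widehat U_t=1$ if it fires. After a firing he stops testing for the rest of the period. All his other estimates are $0$.

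Define
$$
\chi=\frac1L\sum_{|s|<L}\Big[\prod_i(1-2c_WE_iE_{i+s})^{-1}-1\Big].
$$
By Lemma 2 and additivity over periods, the code is covert when $np^2L\chi=2\delta(1-Tp)$. Then $p=n^{-1/2+o(1)}$ and $np\mu=(1+o(1))\mathcal E_n^*\sqrt{z/\chi}$. Since $H(U_1)\ge p\log(1/p)$,
$$
r_n\ge(1-3\xi-o(1))\sqrt{z/\chi}. \tag{19}
$$

A period with $K$ arrivals contains at most $K+1$ errors. We bound the expected number of errors using Lemma 6 and (12).

- With no arrival, the error probability is at most $4Te^{-(1-2\xi)\kappa\mu}=o(Tp)$.
- A single admissible arrival has probability at most $Tp$ and conditional error probability $o(1)$.
- A single inadmissible arrival has probability at most $Lp=o(Tp)$.
- Two or more arrivals contribute $O(T^2p^2)=o(Tp)$.

An incomplete last period adds at most $Tp=o(np)$. The code is thus packet-reliable.

Suppose $x_n\to x>0$. The step functions with values $LE_i/\mu$ converge to $f$ in $L^2$, so their autocorrelations converge uniformly to the continuous function $\Gamma_f$. Hence $\chi\to\int(e^{x\Gamma_f/(1-3\xi)^2}-1)$. Let $\xi\to0$, optimize over $f$, and take a diagonal sequence. This attains $\sqrt{x/\Phi(x)}$. For $x=0$, shorten the deadline so that $x_n$ tends to an arbitrarily small positive limit, and use Lemma 8. For (b), take $f=1$. Then $\chi\le2e^{(1+o(1))z}$, and (19) gives the claim as $\xi\to0$.

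### B. Converse

*Step 1: the capacity bound.* Let the expected number of errors be $\epsilon np$, with $\epsilon\to0$. Let $h_2$ be the binary entropy. Lemma 4 and Fano's inequality give
$$
nH(U_1)\le\kappa\mathcal E+n\big(h_2(\epsilon p)+\epsilon p\log J\big).
$$
The last term is $o(nH(U_1))$, because $H(U_1)=h_2(p)+p\log J$. By (7), $\limsup r_n\le1$ and $p=O(n^{-1/2})$. This settles $x=0$. In the remaining cases, $L=\omega(\log n)$ and $L=O(\log^2n)$.

*Step 2: the energy of a packet.* Fix integers $m\ge1$ and $d>2m$. Put $B=\lceil L/m\rceil$ and $T=dB$. Let $\mathcal A_t$ be the event that $U_s=0$ for $0<|s-t|\le T$. It has probability $1-o(1)$ and is independent of $(S,U_t)$. Draw $t$ uniformly from the integers in $(T,n-T]$ and condition on $\mathcal A_t$.

Let $\mu$ and $\mu_{\rm idle}$ be the mean numbers of photons sent during $[t,t+L-1]$ given $U_t\ne0$ and $U_t=0$, respectively. By (7), $\mu_{\rm idle}\le n^{-1/2+o(1)}$. Packet reliability gives a false-alarm probability $\alpha=o(p)$ when $U_t=0$, and an error probability $o(1)$ when $U_t\ne0$.

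Alice need not be silent when $U_t=0$, so we compare her idle input with the vacuum. Given $t$, $S$, and $U^{t-1}$, let $\rho_{AR}$ be the idle state of the window and of Bob's earlier memory. Let $\Pi$ be the vacuum projector on $A$. Then $|0\rangle\langle0|\otimes\rho_R$ is the sum of $\Pi\rho\Pi$ and a positive operator of trace $\operatorname{Tr}(1-\Pi)\rho$. Also $\Pi\rho\Pi\le2\rho+2(1-\Pi)\rho(1-\Pi)$ and $1-\Pi\le\hat n$. Replacing the window by vacuum therefore gives an average false-alarm probability
$$
\alpha_0\le2\alpha+3\mu_{\rm idle}\le n^{-1/2+o(1)}.
$$

Now condition on $U_t\ne0$ and again replace the window by vacuum. Bob's earlier memory does not depend on $U_t$, so he is then correct with probability $\alpha_0/J$. By (3) and Lemma 4,
$$
\kappa\mu\ge(1-o(1))\big(\log J+\tfrac12\log n\big). \tag{20}
$$
We have $H(U_1)\le p\log(eJ/p)$. Fix a small $\xi>0$, and treat $p\ge n^{-1/2-\xi}$ and $p<n^{-1/2-\xi}$ separately. In both cases, for large $n$,
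$$
nH(U_1)\le(1+3\xi)\,\kappa np\mu+n^{1/2-\xi}\log(en). \tag{21}
$$

*Step 3: the number of packets.* Use cells of length $B$ and frames of $d$ cells. The window $[t,t+L-1]$ lies in the $m+1$ cells that start with the cell of $t$. Split its mean photon number among them as $\mu=\mu_0+\dots+\mu_m$. Fix $\beta\in(0,1)$ and put $\mu_*=\beta\log n/(2\kappa)$. By (20), $\gamma=\mu/\mu_*\ge1$ for large $n$.

For times $t$ in one frame, the events $\mathcal A_t\cap\{U_t\ne0\}$ are disjoint. For $1\le j\le d-m$, collect those events for which $t$ lies in cell $j$ of the frame. Each $t$ lies in cell $j$ of exactly one frame. We thus obtain a component $\rho_j$ of $\bar\rho$ with weight $(1+o(1))pB$. Its profile is at least $\gamma\theta_j$, where $\theta_j$ is the vector
$$
\gamma^{-1}\sqrt{2c_W/B}\;(\mu_0,\dots,\mu_m)
$$
placed in cells $j,\dots,j+m$. Since $\|\theta_j\|^2=\Theta(x_n)$, Lemma 3 applies.

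Let $f$ be the density on $[0,1]$ with $m+1$ equal-width steps of heights $(m+1)\mu_i/\mu$. Then
$$
\beta\langle\theta_j,\theta_{j+s}\rangle=x'\,\Gamma_f\Big(\frac s{m+1}\Big),\qquad x'=\frac{2\beta c_W\mu_*^2}{(m+1)B}=(1+o(1))\frac{\beta^3m}{m+1}\,x_n .
$$
The function $\Gamma_f$ is linear between consecutive multiples of $1/(m+1)$. By convexity, the trapezoidal sum bounds the integral from above:
$$
\sum_{|s|\le m}\Big(e^{x'\Gamma_f(s/(m+1))}-1\Big)\ge(m+1)\Phi(x').
$$
Each difference $s$ occurs for at least $d-2m$ pairs of components. Dropping the nonnegative terms that contain $\zeta$ from (9), we get
$$
(pB\gamma)^2(d-2m)(m+1)\Phi(x')\le(2\delta+o(1))\frac{dB}n .
$$
Equivalently,
$$
np\mu\le(1+o(1))\,\mathcal E_n^*\sqrt{\frac{x'}{\beta(1-2m/d)\,\Phi(x')}} . \tag{22}
$$

Insert (22) in (21). For (a), let $n\to\infty$, then $d\to\infty$, and then $m\to\infty$, $\beta\to1$, and $\xi\to0$, using the continuity of $\Phi$. For (b), the lower bound in Lemma 8 gives $\log r_n\le-(\frac12-o(1))x'$. Then let $m\to\infty$ and $\beta\to1$. ∎

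## VII. Conclusion

When the warden does not know the arrival times and the key is unlimited, covert capacity does not require a polynomial delay. For unassisted codes and suitably sparse traffic, any deadline growing faster than $\log^2n$ preserves it. With a deadline of order $o(\log^2n)$, no traffic law permits even the square-root law. Entanglement moves the latter boundary only by a triple logarithm. For unassisted packet-reliable codes with memoryless traffic, the autocorrelation problem (1) describes the transition exactly.

Several questions remain. Under whole-stream reliability we have located the threshold but have not found the curve inside the critical window. The constructions use ideal shared Gaussian randomness, and we have not minimized the key. Feedback, a warden with access to the purifying environment, and other covertness metrics are not treated.

## Appendix A: Proof of Lemma 5

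Write $\mathsf F(\sigma_0,\sigma_1)=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$ for positive operators. This root fidelity is monotone in each argument and does not decrease under channels. If $\phi_i$ purifies $\sigma_i$, Uhlmann's theorem says that $\mathsf F$ is the trace norm of $|\phi_0\rangle\langle\phi_1|$ after the system carrying the $\sigma_i$ is traced out.

Let $F=\mathsf F(\mathcal N(\rho^0),\mathcal N(\rho^1))$. The two errors of any test sum to at least $1-\sqrt{1-F^2}\ge F^2/2$, so it suffices to bound $F$ below. Purify $\rho^i$ by $\psi_i$, and put $X=\operatorname{Tr}_R|\psi_0\rangle\langle\psi_1|$. The marginals on $R$ agree, so $\|X\|_1=1$.

*Filtering.* Put $\lambda=\sqrt{\eta'}$, so that $\mathcal L_{\eta'}=\mathcal L_\lambda\circ\mathcal L_\lambda$. Let $\hat n$ be the total photon number of $A$. The operator $K=\lambda^{\hat n/2}$ is a Kraus operator of $\mathcal L_\lambda$, so $\mathcal L_{\eta'}(\rho^i)\ge\mathcal L_\lambda(K\rho^iK)$. The complement of $\mathcal L_\lambda$ is $\mathcal L_{1-\lambda}$. With $X'=KXK$, we get $F\ge\|\mathcal L_{1-\lambda}(X')\|_1$. Further loss contracts the trace norm, and hence
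$$
\|\mathcal L_t(X')\|_1\le F\qquad\text{for }0<t\le1-\lambda. \tag{23}
$$

*Continuation.* In multi-index notation, with $a$ the annihilation operators of $A$,
$$
\mathcal L_t(X')=\sum_{\mathbf k}\frac{(1-t)^{|\mathbf k|}}{\mathbf k!}\,t^{\hat n/2}a^{\mathbf k}X'(a^\dagger)^{\mathbf k}\,t^{\hat n/2}.
$$
Use this formula on the convex domain $\Omega=\{t:\operatorname{Re}t>0,\ |t|+|1-t|<1/\lambda\}$, which contains $(0,1]$. The binomial theorem gives
$$
\sum_{\mathbf k}\frac{|1-t|^{|\mathbf k|}}{\mathbf k!}(a^\dagger)^{\mathbf k}|t|^{\hat n}a^{\mathbf k}=(|t|+|1-t|)^{\hat n}.
$$
By the triangle and Cauchy–Schwarz inequalities, for $t\in\Omega$,
$$
\|\mathcal L_t(X')\|_1\le\prod_{i=0,1}\big\langle\psi_i\big|\big(\lambda(|t|+|1-t|)\big)^{\hat n}\big|\psi_i\big\rangle^{1/2}\le1 .
$$
If the $\psi_i$ are truncated in photon number, the series is a polynomial in $\sqrt t$. The same bound shows that these truncations converge uniformly on $\Omega$. So $\mathcal L_t(X')$ is holomorphic there.

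Apply the two-constants theorem [21] to $t\mapsto\operatorname{Tr}[W\mathcal L_t(X')]$, for each operator $W$ of norm at most one. This function is bounded by $1$ on $\Omega$. By (23), it is bounded by $F$ on the segment $[(1-\lambda)/2,\,1-\lambda]$. Let $\omega>0$ be the harmonic measure of that segment at $t=1$, in the slit domain. It depends only on $\lambda$. We conclude that
$$
\|X'\|_1=\|\mathcal L_1(X')\|_1\le F^\omega .
$$

*Removing the filter.* Let $\Pi$ project onto $\hat n\le16\mu$. Markov's inequality gives $\|(1-\Pi)\psi_i\|\le1/4$, so $\|\Pi X\Pi\|_1\ge1/2$. Since $\|\Pi K^{-1}\|\le\lambda^{-8\mu}$, we have $\|X'\|_1\ge\frac12\lambda^{16\mu}$. Therefore $F\ge(\frac12\lambda^{16\mu})^{1/\omega}$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 8

For bounded nonnegative $f,g$ supported on $[0,1]$, put
$$
\mathcal K(f,g)=\int\Big(e^{\int f(u)g(u+s)\,du}-1\Big)ds .
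$$
This is convex in each argument. It is also a positive semidefinite kernel. Indeed, the $k$th term of its exponential series is $1/k!$ times the $L^2(\mathbb R^{k-1})$ inner product of $\int f(u)f(u+s_1)\cdots f(u+s_{k-1})\,du$ with the same expression for $g$.

For a convex combination $f=\sum_i\lambda_if_i$, these two properties give
$$
\mathcal K(f,f)\le\sum_{i,j}\lambda_i\lambda_j\mathcal K(f_i,f_j)\le\sum_i\lambda_i\mathcal K(f_i,f_i).
$$
So the problem is convex. It follows that $\Phi(u^2)=\inf\{\mathcal K(f,f):\int f=u\}$ is a finite convex function of $u>0$. Hence $\Phi$ is continuous.

The upper bound is the value at $f=1$. For the lower bound, let $h>0$ and let $\Delta(s)=h^{-1}(1-|s|/h)_+$, a probability density. By Cauchy–Schwarz,
$$
\int\Delta\,\Gamma_f=\big\|f*h^{-1}\mathbf 1_{[0,h]}\big\|_2^2\ge\frac1{1+h}.
$$
Since $h\Delta\le1$, Jensen's inequality gives $\Phi(x)\ge h(e^{x/(1+h)}-1)$. Take $h=1/x$.

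Finally, $\int\Gamma_f=1$, and $\|\Gamma_f\|_2=\|f*f\|_2$ by Plancherel's theorem. The inequality $e^u-1\ge u+u^2/2$ for $u\ge0$ gives $\Phi(x)\ge x+\nu x^2/2$. Each fixed bounded $f$ gives $\Phi(x)\le x+\frac12x^2\|f*f\|_2^2+O(x^3)$. Truncation and renormalization show that bounded densities approach the infimum $\nu$. ∎
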